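# Optimal, Coefficient-Independent Error Tolerance for Neural Operator Control of a First-Order Hyperbolic PIDE with Recycle and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperbolic PIDE with recycle delay $\tau$ and sensor delay $h$ is known to remain exponentially stable when its backstepping controller and observer gains are replaced by sufficiently accurate DeepONets. The accuracy required in the existing proof is triply exponentially small in the size of the coefficients. We determine the required accuracy exactly. For the backstepping gains we give the worst-case tolerance in closed form, and it is exponentially small. We then show that this smallness is caused by the choice of gains. With the same controller and observer, and with gains obtained by spectral factorization, every root-mean-square error below $1/\max\{1+\tau,2\}$ preserves exponential stability, however large the coefficients are and even if the error varies in time. For no plant does any choice of gains tolerate more. For errors that are constant in time and measured in the supremum norm, the optimal tolerance is larger by exactly the factor $\pi/2$. Both optima are found for every prescribed decay rate, and the new gain operators are shown to be approximable by DeepONets.

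## 1. Introduction

Qi, Zhang and Krstic [1, Theorem 8] proved that an output-feedback backstepping law for a first-order hyperbolic partial integro-differential equation (PIDE) with recycle and sensor delays remains stabilizing when its five gains are produced by neural operators, provided the uniform error is below a threshold. With the constants used in their proof, that threshold is smaller than

$$\exp\big(-\bar c\,\exp(\bar f e^{\bar f})\big),\tag{1}$$

where $\bar f$ and $\bar c$ bound the integral and recycle coefficients.

Here we find the exact threshold for those gains, and then construct gains whose threshold is optimal and independent of the coefficients.

### 1.1 The broader context of gain margins and stability radii

The sensitivity of a feedback loop to errors in its own gains is a classical subject [2]. Linear-quadratic regulators have guaranteed margins because of the return-difference identity [3, 4]. Stability radii are related to transfer function norms in [5] and, in infinite dimension, in [6]. For positive systems they are determined at zero frequency [7]. Infinite-dimensional regulators are obtained by spectral factorization in [8], and a hyperbolic class is treated in [9].

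We use these ideas, together with the reduction of hyperbolic equations to canonical forms and integral delay equations [10, 11] and Krein's factorization [12]. Giving up finite-time convergence for robustness also has a precedent in [13], where the perturbation is a small delay.

### 1.2 Learned gains in PDE control

Backstepping for hyperbolic PIDEs begins with [14]. Recycle and sensor delays are compensated in [15], and concurrent input and state delays in [16]. The use of DeepONet [17, 18] to produce backstepping gains was introduced in [19]. Besides [1], it has been developed for $2\times2$ systems [20], adaptive control [21], spatially varying delays [22] and gain scheduling [23].

To our knowledge, the accuracy conditions in this literature are only sufficient, and they deteriorate as the coefficients grow. The most favorable explicit one that we know for a hyperbolic PIDE is due to Vazquez and Krstic [24, Theorem 3]. It concerns state feedback without delays, and its threshold is at most

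$$\frac{(2e)^{-1/2}}{1+(\bar f+\bar c)e^{\bar f+\bar c}}.\tag{2}$$

### 1.3 Results, contributions, and organization

We keep the controller and observer of [1] and treat their nominal gains, which are the training targets of the networks, as design variables. As in [1], the observer contains the exact plant model. The errors studied are errors in the gains.

The main contribution is as follows.

- We construct nominal gains for which every root-mean-square error below $1/\max\{1+\tau,2\}$, constant or time-varying, preserves exponential stability (Theorem 3). This value is optimal for each individual plant (Theorem 4). Both statements extend to any prescribed decay rate.

There are three further contributions.

- For constant errors in the supremum norm, which is the setting of [1], the optimal tolerance is $\pi/2$ times larger (Theorem 4).
- For the gains used in [1], we replace (1) by the exact worst-case threshold (Theorem 5).
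- The stability results need only bounded coefficients. The $C^1$ regularity and the condition $c(1)=0$ of [1] are removed.

Section 2 parametrizes all gains by target systems and constructs the new gains. Section 3 contains the approximation, stability and optimality theorems. Section 4 evaluates the thresholds, and the Appendix verifies the two transformations.

**Notation.** We write $\mathcal T=\{(s,q):0\le s\le q\le1\}$, $\|\cdot\|$ for the $L^2$ norm, and $\mathcal Lg(\lambda)=\int_0^\infty e^{-\lambda t}g(t)\,dt$. Coefficients and kernels are extended by zero outside their domains. The index $j=1$ refers to the controller and $j=2$ to the observer.

## 2. Backstepping Design with Assignable Target Systems

The plant is

$$\begin{aligned}
x_t(s,t)&=-x_s(s,t)+c(s)x(1,t-\tau)+\int_s^1f(s,q)x(q,t)\,dq,\\
x(0,t)&=U(t),\qquad y(t)=x(1,t-h).
\end{aligned}$$

**Assumption 1.** The delays satisfy $0<h<\tau$. The functions $f:\mathcal T\to\mathbb R$ and $c:[0,1]\to\mathbb R$ are Borel, with $|f|\le\bar f$ and $|c|\le\bar c$.

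Put $T_1=1+\tau$, $T_2=1+h$ and $\eta=\tau-h$. We join the state and its delay line by setting $X(r,t)=x(r,t)$ for $r\le1$ and $X(r,t)=x(1,t+1-r)$ for $1<r\le T_1$. Then

$$X_t+X_r=\int_r^{T_1}f(r,q)X(q,t)\,dq+c(r)X(T_1,t),\qquad X(0,t)=U(t),\tag{3}$$

and $y(t)=X(T_2,t)$.

Let $\beta_1=1$ on $(0,T_1)$. Let $\beta_2=1/h$ on $(0,h)$ and $\beta_2=1$ on $(h,T_2)$. With the output error $e(t)=y(t)-\hat X(T_2^-,t)$, the observer and controller are

$$\begin{aligned}
\hat X_t+\hat X_r&=\int_r^{T_1}f(r,q)\hat X(q,t)\,dq+c(r)\hat X(T_1,t)-(\beta_2\hat k_2)(T_2-r,t)\,e(t),&&0<r<T_2,\\
\hat X_t+\hat X_r&=0,&&T_2<r<T_1,\\
\hat X(0,t)&=U(t),\qquad \hat X(T_2^+,t)=y(t),
\end{aligned}\tag{4}$$

$$U(t)=\int_0^{T_1}\hat k_1(r,t)\hat X(r,t)\,dr.\tag{5}$$

The implemented gains are $\hat k_j=k_j+\tilde k_j$, with nominal gains $k_j\in L^2(0,T_j)$ and errors $\tilde k_j\in L^\infty(0,\infty;L^2(0,T_j))$.

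This is the architecture of [1] in a single spatial coordinate. Its delay states are $v(s)=X(T_2-hs)$ and $u(s)=X(T_1-\eta s)$, and its five gains are, for $s\in(0,1)$,

$$\begin{gathered}
K(0,s)=k_1(s),\quad L(hs)=k_1(T_2-hs),\quad J(\eta s)=k_1(T_1-\eta s),\\
Q_1(s)=-k_2(T_2-s),\quad Q_2(s)=-k_2(hs).
\end{gathered}\tag{6}$$

Solutions are understood along characteristics. For $L^2$ initial data, the usual contraction argument on short time intervals gives each system below a unique solution, continuous in time with values in $L^2$ and with boundary traces in $L^2_{\rm loc}$.

**Definition 1.** Let $\alpha\ge0$ and $\Theta(t)=\|X(t)\|^2+\|\hat X(t)\|^2$. The closed loop (3)–(5) is *$\alpha$-stable* if there are $W,\delta>0$ such that all solutions satisfy

$$\Theta(t)\le We^{-2(\alpha+\delta)t}\,\Theta(0),\qquad t\ge0.$$

Thus $0$-stability is exponential stability. We measure errors in the root-mean-square norms

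$$|g|_{j,\alpha}^2=\frac1{m_j(\alpha)}\int_0^{T_j}\beta_j(r)e^{\alpha r}g(r)^2\,dr,\qquad m_j(\alpha)=\int_0^{T_j}\beta_j(r)e^{\alpha r}\,dr.\tag{7}$$

Note that $|g|_{j,\alpha}\le\sup|g|$, $m_1(0)=1+\tau$ and $m_2(0)=2$.

### 2.1 Kernels and the state-feedback target system

Let $(f_1,c_1)=(f,c)$, $f_2(r,q)=f(T_2-q,T_2-r)$ and $c_2=0$. On $0\le r\le\rho\le T_j$ consider

$$\begin{aligned}
B_j(r,\rho)={}&-c_j(T_j+r-\rho)-\int_r^{T_j}f_j(\sigma,\sigma+\rho-r)\,d\sigma\\
&-\int_r^{T_j}\!\!\int_\sigma^{T_j}f_j(\sigma,q)B_j(q,\sigma+\rho-r)\,dq\,d\sigma.
\end{aligned}\tag{8}$$

Each $f_j$ is supported in a triangle of side one. The $n$th term of the Neumann series for (8) is therefore bounded by $(\bar c+\bar f)\bar f^n/(2n)!$. Hence (8) has a unique bounded solution, and

$$|B_j|\le\bar B:=(\bar c+\bar f)\cosh\sqrt{\bar f}.$$

Let $(\mathcal B_jZ)(r)=\int_r^{T_j}B_j(r,\rho)Z(\rho)\,d\rho$. This is a Volterra operator, so $I+\mathcal B_j$ and its adjoint $I+\mathcal B_j^*$ are boundedly invertible on $L^2$ and on $L^\infty$. Define

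$$N_j(r,\lambda)=e^{-\lambda r}+\int_r^{T_j}B_j(r,\rho)e^{-\lambda\rho}\,d\rho.$$

As shown in the Appendix,

$$N_j(r,\lambda)=e^{-\lambda r}-\int_r^{T_j}e^{\lambda(\sigma-r)}\Big[\int_\sigma^{T_j}f_j(\sigma,q)N_j(q,\lambda)\,dq+c_j(\sigma)e^{-\lambda T_j}\Big]d\sigma.\tag{9}$$

To a nominal gain $k_j$ we attach a *target kernel* and a *characteristic function*,

$$p_j=B_j(0,\cdot)-(I+\mathcal B_j^*)(\beta_jk_j),\tag{10}$$

$$D_j(\lambda)=1+\mathcal Lp_j(\lambda)=N_j(0,\lambda)-\int_0^{T_j}\beta_j(r)k_j(r)N_j(r,\lambda)\,dr.\tag{11}$$

The map $k_j\mapsto p_j$ is a bijection of $L^2(0,T_j)$, so any target kernel can be assigned.

**Lemma 1.** *Let $U(t)=\int_0^{T_1}k_1X\,dr+d(t)$ with $d\in L^2_{\rm loc}$. The solutions of (3) are exactly the functions*

$$X(r,t)=Y(t-r)+\int_r^{T_1}B_1(r,\rho)Y(t-\rho)\,d\rho,\tag{12}$$

*where $Y\in L^2_{\rm loc}[-T_1,\infty)$ satisfies*

$$Y(t)+\int_0^{T_1}p_1(\rho)Y(t-\rho)\,d\rho=d(t),\qquad t>0.\tag{13}$$

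The proof is in the Appendix.

### 2.2 The observer target system

Let $E=X-\hat X$. On $(T_2,T_1)$ the error is transported with zero inflow, so it vanishes after time $\eta$. On $(0,T_2)$ put $\bar E(r,t)=E(T_2-r,t)$. Then

$$\bar E_t-\bar E_r=\int_0^rf_2(q,r)\bar E(q,t)\,dq+\beta_2k_2e+G,\qquad \bar E(T_2,t)=0,\quad \bar E(0,t)=e(t),\tag{14}$$

where

$$G(r,t)=\beta_2(r)\tilde k_2(r,t)e(t)+c(T_2-r)E(T_1,t).\tag{15}$$

**Lemma 2.** *With $V=(I+\mathcal B_2^*)\bar E$ and $H=(I+\mathcal B_2^*)G$, system (14) is equivalent to*

$$V_t-V_\rho=-p_2(\rho)e(t)+H(\rho,t),\qquad V(T_2,t)=0,\quad V(0,t)=e(t).\tag{16}$$

This is also proved in the Appendix.

**Remark 1.** Suppose $\tilde k_j=0$ and $D_j(\lambda)=0$. Then the closed loop has a solution with $\limsup_{t\to\infty}e^{-2t\operatorname{Re}\lambda}\Theta(t)>0$. For $j=1$ take $\hat X=X$ and $Y(t)=\operatorname{Re}e^{\lambda t}$. For $j=2$ take $E=0$ on $(T_2,T_1)$, $e(t)=\operatorname{Re}e^{\lambda t}$ and $V(\rho,t)=-\int_\rho^{T_2}p_2(\sigma)e(t+\rho-\sigma)\,d\sigma$.

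**Remark 2.** The exact gains of [1, 15] give convergence in finite time, so their $D_j$ have no zeros. An entire function of exponential type that has no zeros and tends to $1$ along the imaginary axis is identically $1$. Those gains are therefore the ones with $p_1=p_2=0$. We call the gains with $p_1=p_2=0$ the *finite-time gains*, for any plant satisfying Assumption 1.

### 2.3 Choice of the target kernels by spectral factorization

We need the following form of Krein's factorization [12]. We include the proof because we also use the continuous dependence.

**Lemma 3.** *Let $w$ be real, even, bounded and supported in $[-T,T]$. Suppose that $\Phi(\omega)=1+\int w(t)e^{-i\omega t}dt>0$ for all real $\omega$. Then there is a real $g\in L^\infty(0,T)$ such that $1+\mathcal Lg$ has no zero in $\operatorname{Re}z\ge0$ and $|1+\mathcal Lg(i\omega)|^2=\Phi(\omega)$. The map $w\mapsto g$ constructed below is continuous in $L^2$.*

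**Proof.** We work in the convolution algebra $\mathbb C\delta_0\oplus L^1(\mathbb R)$. The spectrum of $\delta_0+w$ is $\Phi(\mathbb R)\cup\{1\}\subset(0,\infty)$. The holomorphic functional calculus gives a real even function $\ell=\log(\delta_0+w)\in L^1$, depending continuously on $w\in L^1$. Let $\ell_+=\ell\mathbf 1_{t>0}$ and define $g,n\in L^1(0,\infty)$ by

$$\delta_0+g=\exp(\ell_+),\qquad \delta_0+n=\exp(-\ell_+).$$

Then $1+\mathcal Lg=\exp(\mathcal L\ell_+)$ has no zero in the closed right half-plane and has the required modulus on the imaginary axis. Moreover $\delta_0+g=(\delta_0+w)*(\delta_0+n(-\cdot))$, so

$$g(t)=w(t)+\int_0^\infty w(t+s)n(s)\,ds,\qquad t>0.$$

This formula shows that $g$ is bounded, vanishes for $t>T$, and depends continuously on $w$ in $L^2$. ∎

**Theorem 1.** *Under Assumption 1, for each $\alpha\ge0$ and $j=1,2$ there is a bounded gain $k_j^\alpha$ whose characteristic function has no zero in $\operatorname{Re}\lambda\ge-\alpha$ and satisfies*

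$$|D_j(\lambda)|^2=\frac1{m_j(\alpha)}\int_0^{T_j}\beta_j(r)e^{-\alpha r}|N_j(r,\lambda)|^2\,dr,\qquad \operatorname{Re}\lambda=-\alpha.\tag{17}$$

*Its target kernel satisfies $\|p_j\|\le\sqrt{T_j}\,e^{\alpha T_j}\bar B$.*

**Proof.** Put $b_r(\sigma)=B_j(r,r+\sigma)e^{\alpha\sigma}$, and let $\mu$ be the probability measure $\beta_je^{\alpha r}dr/m_j(\alpha)$. Since

$$N_j(r,-\alpha+z)=e^{(\alpha-z)r}\big(1+\mathcal Lb_r(z)\big),$$

the right side of (17) at $\lambda=-\alpha+i\omega$ is $\Phi(\omega)=\int|1+\mathcal Lb_r(i\omega)|^2\mu(dr)$. This has the form required in Lemma 3, with

$$w=\int\big(b_r+b_r(-\cdot)+b_r*b_r(-\cdot)\big)\,\mu(dr).\tag{18}$$

It is positive because $N_j(\cdot,\lambda)$ is the image of $r\mapsto e^{-\lambda r}$ under the injective operator $I+\mathcal B_j$. Take $g$ from Lemma 3, set $p_j(\rho)=e^{-\alpha\rho}g(\rho)$, and solve (10) for $k_j=k_j^\alpha$. Then $D_j(-\alpha+z)=1+\mathcal Lg(z)$, which proves the first assertion.

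For the bound, let $b=\int b_r\,\mu(dr)$. By Jensen's inequality, $|1+\mathcal Lb|\le|1+\mathcal Lg|$ on the imaginary axis. The quotient of these two functions is bounded and analytic in the right half-plane, so the inequality holds there too. Since $1+\mathcal Lg(\xi)>0$ for $\xi>0$, we get $\mathcal Lg(\xi)\ge\mathcal Lb(\xi)$. Expanding the two expressions for $\Phi$ gives

$$A(\omega):=\int|\mathcal Lb_r(i\omega)|^2\mu(dr)-|\mathcal Lg(i\omega)|^2=2\operatorname{Re}(\mathcal Lg-\mathcal Lb)(i\omega).$$

Poisson's formula now yields $\int A(\omega)\,\xi^2(\xi^2+\omega^2)^{-1}d\omega\ge0$. Letting $\xi\to\infty$ and applying Plancherel's theorem, we obtain

$$\|p_j\|^2\le\|g\|^2\le\int\|b_r\|^2\mu(dr)\le T_je^{2\alpha T_j}\bar B^2.\qquad∎$$

Equation (17) is a return-difference identity in the sense of [3], for a quadratic cost with no penalty on the input. The gain is nevertheless bounded, because the state of a transport equation already contains the recent input.

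## 3. Error Tolerance of the DeepONet-Based Controller

### 3.1 Approximation of the gain operators by DeepONet

A DeepONet for one of the five gains in (6) is a finite sum $\sum_ng_n^{\mathcal N}(\mathbf u)f_n^{\mathcal N}(s)$. Here $g_n^{\mathcal N}$ and $f_n^{\mathcal N}$ are ReLU networks, and $\mathbf u$ consists of $\tau$, $h$ and finitely many point values of $f$ and $c$.

**Theorem 2.** *Let $\mathcal P$ be a compact subset of $\{(\tau,h):0<h<\tau\}\times C(\mathcal T)\times C[0,1]$, and let $\alpha\ge0$ and $\varepsilon>0$. There are five DeepONets whose outputs, assembled through (6), satisfy $|\hat k_j-k_j^\alpha|_{j,\alpha}\le\varepsilon$ for $j=1,2$ and all plants in $\mathcal P$.*

**Proof.** We first show that the five gains depend continuously on the plant, with values in $L^2(0,1)$. Take a convergent sequence of plants, and extend all kernels by zero to a common domain.

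The functions $f_j$ and $c_j$ converge boundedly, except on the boundaries of their limiting domains. By induction and dominated convergence, each term of the Neumann series for (8) converges for every $r$ and almost every $\rho$. The uniform bound on these terms then shows that $B_j$ and $B_j(0,\cdot)$ converge in $L^2$, in two variables and one variable respectively.

It follows that $w$ in (18) converges in $L^2$, and so does $p_j$ by Lemma 3. The operators $\mathcal B_j^*$ converge in Hilbert–Schmidt norm, so $k_j^\alpha$ converges in $L^2$ by (10). The affine changes of variable in (6) preserve this convergence.

The rest follows the argument of [17]. Each gain ranges over a compact subset of $L^2(0,1)$. It is therefore uniformly close to its orthogonal projection onto the hat functions of a fine mesh, and these hat functions are ReLU networks. The coefficients of the projection are continuous on $\mathcal P$. By the Stone–Weierstrass theorem they are uniform limits of polynomials in $\tau$, $h$ and finitely many point values of $f$ and $c$, hence of ReLU networks in these variables. Finally, the norms (7) are bounded by a constant times the $L^2(0,1)$ norms of the five components, uniformly on $\mathcal P$. ∎

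### 3.2 State-feedback stabilization under approximate gains

Let $a_j$ be a weight on $(0,T_j)$, bounded above and below by positive constants, and put

$$\gamma_j(\alpha)=\sup_{\operatorname{Re}\lambda=-\alpha}\frac{1}{|D_j(\lambda)|}\Big(\int_0^{T_j}\frac{\beta_j}{a_j}\,|N_j(r,\lambda)|^2\,dr\Big)^{1/2}.$$

**Condition $(C_j)$.** The function $D_j$ has no zero in $\operatorname{Re}\lambda\ge-\alpha$, and for some $\nu_j\ge0$,

$$\int_0^{T_j}\beta_ja_j\,\tilde k_j(r,t)^2\,dr\le\nu_j^2\quad\text{for a.e. }t,\qquad \gamma_j(\alpha)\nu_j<1.$$

By the Riemann–Lebesgue lemma, $D_j\to1$ as $|\lambda|\to\infty$ in any right half-plane. Under $(C_j)$ it is therefore bounded away from zero on $\operatorname{Re}\lambda\ge-\alpha$. The functions $D_j$, $N_j$ and their $\lambda$-derivatives are bounded on $\operatorname{Re}\lambda\ge-\alpha-1$. Hence, for every $\alpha_1>\alpha$ close enough to $\alpha$,

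$$1/D_j\text{ is bounded on }\operatorname{Re}\lambda\ge-\alpha_1,\qquad \gamma_j(\alpha_1)\nu_j<1.\tag{19}$$

Fix such an $\alpha_1$. For a scalar or $L^2$-valued signal write

$$[g]_t^2=\int_0^te^{2\alpha_1s}\|g(s)\|^2\,ds.$$

Below, $C$ denotes constants independent of $t$, of the initial data and of the particular errors.

**Proposition 1.** *Under $(C_1)$, the plant (3) with $U=\int_0^{T_1}\hat k_1X\,dr+d_0$ satisfies*

$$\|X(t)\|\le Ce^{-\alpha_1t}\big(\|X(0)\|+[d_0]_\infty\big).$$

**Proof.** Apply Lemma 1 with $d=\int\tilde k_1X\,dr+d_0$. Write $Y=Y^0+Y^1$, where $Y^0$ solves (13) with the given history and zero right side, and $Y^1$ solves it with zero history and right side $d$. Let $X^0$ and $X^1$ be the corresponding parts of (12).

On $t>0$, the function $Y^0$ solves a half-line convolution equation with symbol $D_1$ and right side $-\int_t^{T_1}p_1(\rho)Y(t-\rho)\,d\rho$. This right side is supported in $[0,T_1]$ and has norm at most $C\|X(0)\|$. By (19) and the Paley–Wiener theorem,

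$$[Y^0]_\infty+[X^0]_\infty\le C\|X(0)\|.$$

To estimate $Y^1$ and $X^1$ up to time $t$, we may by causality set $d=0$ after $t$. Then $\mathcal LY^1=\mathcal Ld/D_1$ and $\mathcal LX^1=N_1\mathcal Ld/D_1$. Plancherel's theorem on $\operatorname{Re}\lambda=-\alpha_1$ gives

$$[Y^1]_t\le C[d]_t,\qquad [a_1^{-1/2}X^1]_t\le\gamma_1(\alpha_1)[d]_t.$$

By the Cauchy–Schwarz inequality, $|d|\le\nu_1\|a_1^{-1/2}X\|+|d_0|$. Therefore

$$[d]_t\le\gamma_1(\alpha_1)\nu_1[d]_t+C\|X(0)\|+[d_0]_\infty.$$

Since $[d]_t$ is finite, (19) allows us to absorb the first term on the right. Letting $t\to\infty$, we obtain $[Y]_\infty\le C(\|X(0)\|+[d_0]_\infty)$. The claim follows because (12) gives $\|X(t)\|\le C\|Y\|_{L^2(t-T_1,t)}$. ∎

### 3.3 Stability of the observer error under approximate gains

**Proposition 2.** *Under $(C_2)$,*

$$\sup_{t\ge0}e^{\alpha_1t}\|E(t)\|+[E]_\infty\le C\|E(0)\|.$$

**Proof.** On $(T_2,T_1)$ the claim is immediate, and $[E(T_1,\cdot)]_\infty\le C\|E(0)\|$. Extend $e$ and $H$ by zero to negative times. Integrating (16) along characteristics gives

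$$V(\rho,t)=V(\rho+t,0)+\int_\rho^{T_2}\big[H(\sigma,t+\rho-\sigma)-p_2(\sigma)e(t+\rho-\sigma)\big]\,d\sigma.\tag{20}$$

At $\rho=0$ this is a causal convolution equation for $e$ with input $G$. Cut off $G$ after time $t$ and take Laplace transforms. Since $H=(I+\mathcal B_2^*)G$,

$$D_2(\lambda)\mathcal Le(\lambda)=\int_0^{T_2}e^{-\lambda\rho}V(\rho,0)\,d\rho+\int_0^{T_2}N_2(r,\lambda)\,\mathcal LG(r,\lambda)\,dr.$$

The Cauchy–Schwarz inequality, Plancherel's theorem and (15) give

$$[e]_t\le C\|E(0)\|+\gamma_2(\alpha_1)\big[(a_2/\beta_2)^{1/2}G\big]_t\le C\|E(0)\|+\gamma_2(\alpha_1)\nu_2[e]_t.$$

By (19), $[e]_\infty+[H]_\infty\le C\|E(0)\|$. Formula (20) also gives

$$\|V(t)\|\le\|V(0)\|\mathbf 1_{t<T_2}+\int_{(t-T_2)_+}^t\big(\|H(s)\|+\|p_2\|\,|e(s)|\big)\,ds.$$

The pointwise bound follows from the Cauchy–Schwarz inequality, and the integral bound from Young's convolution inequality. ∎

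### 3.4 Output-feedback stabilization with approximate controller and observer gains

**Proposition 3.** *Under $(C_1)$ and $(C_2)$, the closed loop is $\alpha$-stable, with $W$ and $\delta$ independent of the particular errors.*

**Proof.** Choose one $\alpha_1$ that satisfies (19) for both $j$. The control (5) has the form used in Proposition 1, with $d_0=-\int\hat k_1E\,dr$. Proposition 2 gives $[d_0]_\infty\le C\|E(0)\|$. Hence $X$, $E$ and $\hat X=X-E$ are all bounded in norm by $Ce^{-\alpha_1t}\Theta(0)^{1/2}$. ∎

The main result follows.

**Theorem 3.** *Let Assumption 1 hold, let $\alpha\ge0$, and put*

$$\varepsilon^*(\alpha)=\frac1{\max\{m_1(\alpha),m_2(\alpha)\}},\qquad\text{so that}\qquad \varepsilon^*(0)=\frac1{\max\{1+\tau,\,2\}}.$$

*Let $\varepsilon<\varepsilon^*(\alpha)$. The closed loop (3)–(5) is $\alpha$-stable for all implemented gains satisfying*

$$|\hat k_j(\cdot,t)-k_j^\alpha|_{j,\alpha}\le\varepsilon\qquad\text{for a.e. }t,\quad j=1,2,$$

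*with the same $W$ and $\delta$ for all such gains. In particular, DeepONets as in Theorem 2, with any accuracy $\varepsilon<\min_{\mathcal P}\varepsilon^*(\alpha)$, make the closed loop $\alpha$-stable for every plant in $\mathcal P$.*

**Proof.** Take $k_j=k_j^\alpha$ and $a_j(r)=e^{\alpha r}$. By Theorem 1, $D_j$ has no zero in $\operatorname{Re}\lambda\ge-\alpha$, and (17) gives $\gamma_j(\alpha)=m_j(\alpha)^{1/2}$. By (7) we may take $\nu_j=\varepsilon\,m_j(\alpha)^{1/2}$. Thus $\gamma_j(\alpha)\nu_j=\varepsilon\,m_j(\alpha)<1$, and Proposition 3 applies. ∎

**Remark 3.** The threshold involves neither $f$ nor $c$. The constants $W$ and $\delta$ do depend on them. So may the size of a network that reaches the threshold, and we make no claim about that size.

### 3.5 Optimality of the tolerance

**Theorem 4.** *Fix any plant satisfying Assumption 1 and any $\alpha\ge0$.*

*(i) If $\varepsilon>\varepsilon^*(\alpha)$, then for all nominal gains there are time-periodic errors with $|\tilde k_j(r,t)|\le\varepsilon$ and a solution with $\limsup_{t\to\infty}e^{2\alpha t}\Theta(t)=\infty$.*

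*(ii) If $\varepsilon>\frac\pi2\varepsilon^*(\alpha)$, the same holds with errors that are constant in time.*

*(iii) If $\varepsilon<\frac\pi2\varepsilon^*(\alpha)$, there are bounded nominal gains for which the closed loop is $\alpha$-stable under all errors that are constant in time and satisfy $|\tilde k_j(r)|\le\varepsilon$.*

**Proof of (i).** Choose $j$ and a real number $\alpha'<\alpha$ with $\varepsilon\,m_j(\alpha')>1$. Set the error in the other gain to zero.

Let $\mathcal S_\theta$ be the space of $\varphi\in L^\infty(\mathbb R)$ with $\varphi(t+\theta)=-\varphi(t)$. For $n\in L^1(\mathbb R)$ and $\varphi\in\mathcal S_\theta$ we have $n*\varphi=\frac12(n-n(\cdot-\theta))*\varphi$. Hence

$$\|n*\varphi\|_\infty\le\tfrac12\|n-n(\cdot-\theta)\|_{L^1}\|\varphi\|_\infty=o(1)\,\|\varphi\|_\infty\qquad(\theta\to0).\tag{21}$$

Let $S\in\mathcal S_\theta$ be the square wave with values $\pm1$. The $o(1)$ terms below are uniform in $t$.

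*Case $j=1$.* Put $Y(t)=e^{-\alpha't}S(t)$, and define $X$ by (12) and $d$ by (13). By (21) and dominated convergence in $r$,

$$e^{\alpha't}\int_0^{T_1}|X(r,t)|\,dr=m_1(\alpha')+o(1),\qquad e^{\alpha't}d(t)=S(t)+o(1).$$

The error

$$\tilde k_1(r,t)=\frac{d(t)\operatorname{sign}X(r,t)}{\int_0^{T_1}|X(q,t)|\,dq}$$

is periodic in $t$, is bounded by $\varepsilon$ for small $\theta$, and satisfies $\int\tilde k_1X\,dr=d$. By Lemma 1, $X$ together with $\hat X=X$ solves the closed loop. For this solution $e^{\alpha't}\|X(t)\|$ is bounded away from zero.

*Case $j=2$.* Put $G(r,t)=\beta_2(r)e^{-\alpha't}S(t+r)$ for all real $t$, and let $H=(I+\mathcal B_2^*)G$. Then

$$\int_0^{T_2}H(\sigma,t-\sigma)\,d\sigma=e^{-\alpha't}\big(m_2(\alpha')S+n*S\big)(t),$$

where $n(s)=\int_0^{T_2}B_2(r,r+s)\beta_2(r)e^{\alpha'(r+s)}dr$ belongs to $L^1$. For small $\theta$, (21) and a Neumann series give a solution $\varphi\in\mathcal S_\theta$ of

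$$\varphi+(e^{\alpha'\cdot}p_2)*\varphi=m_2(\alpha')S+n*S,$$

and $\varphi=m_2(\alpha')S+o(1)$. Put $e(t)=e^{-\alpha't}\varphi(t)$ for all real $t$, and define $V$ by the integral term of (20). The equation for $\varphi$ says that $V(0,t)=e(t)$, so $V$ solves (16).

Take $E=0$ on $(T_2,T_1)$ and $\tilde k_2(r,t)=S(t+r)/\varphi(t)$. Then (15) holds. This error is periodic in $t$ and bounded by $\varepsilon$ for small $\theta$. By Lemma 2 we obtain a solution of the error system for which $e^{\alpha't}\|E(t)\|$ is periodic and not identically zero. It is the observer error of the closed-loop solution with $X(0)=E(0)$ and $\hat X(0)=0$, and $\Theta\ge\|E\|^2/2$.

Since $\alpha'<\alpha$, the claim follows in both cases.

**Proof of (ii).** By (11), a constant error changes $D_j$ into $D_j-\int\beta_j\tilde k_jN_j\,dr$. The set

$$R_j(\lambda)=\Big\{\int_0^{T_j}\beta_j\tilde k_jN_j(r,\lambda)\,dr:\ \tilde k_j\text{ real},\ |\tilde k_j|\le\varepsilon\Big\}\subset\mathbb C$$

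is compact and convex. Its support function in the direction $e^{i\vartheta}$ is $\varepsilon\int\beta_j|\operatorname{Re}(e^{-i\vartheta}N_j)|\,dr$. For $\lambda=-\alpha'+i\omega$ and $|\omega|\to\infty$, this equals

$$\varepsilon\int_0^{T_j}\beta_je^{\alpha'r}|\cos(\omega r+\vartheta)|\,dr+o(1)=\frac2\pi\,\varepsilon\,m_j(\alpha')+o(1),\tag{22}$$

uniformly in $\vartheta$. The first step uses the Riemann–Lebesgue lemma for $B_j(r,\cdot)$ and dominated convergence. The second uses the same lemma and the absolutely convergent Fourier series of $|\cos|$.

Choose $j$ and $\alpha'<\alpha$ so that the limit in (22) exceeds $1$. For large $\omega$, the set $R_j(\lambda)$ contains a fixed disc centered at $0$ of radius greater than $1$, while $D_j(\lambda)\to1$. Thus $D_j(\lambda)\in R_j(\lambda)$, and some admissible error puts a characteristic zero on the line $\operatorname{Re}\lambda=-\alpha'$. Remark 1, applied to the implemented gain, gives the claim.

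**Proof of (iii).** Assign $p_j(\rho)=M(1-\rho/T_j)e^{-\alpha\rho}$ with $M>0$. Then $D_j(-\alpha+z)=1+M\psi_j(z)$, where $\psi_j(z)=\int_0^{T_j}(1-\rho/T_j)e^{-z\rho}d\rho$. We have $\psi_j(0)=T_j/2$ and

$$\psi_j(i\omega)=\frac{1-\cos\omega T_j-i(\omega T_j-\sin\omega T_j)}{T_j\omega^2}.$$

So $\psi_j$ has no zero on the imaginary axis, and its real part is nonnegative there. Being bounded and harmonic, this real part is nonnegative in the whole right half-plane. Hence $|D_j|\ge1$ on $\operatorname{Re}\lambda\ge-\alpha$ for every $M$.

By (22) with $\alpha'=\alpha$, there are $\kappa\in(0,1)$ and $\Omega>0$ such that $R_j(-\alpha+i\omega)$ lies in the disc of radius $\kappa$ for $|\omega|\ge\Omega$. On $|\omega|\le\Omega$, we have $|D_j(-\alpha+i\omega)|\to\infty$ uniformly as $M\to\infty$. For large $M$, every admissible error therefore satisfies

$$\Big|\int_0^{T_j}\beta_j\tilde k_jN_j(r,\lambda)\,dr\Big|\le\kappa\,|D_j(\lambda)|$$

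on $\operatorname{Re}\lambda=-\alpha$. The maximum principle for bounded analytic functions extends this inequality to $\operatorname{Re}\lambda\ge-\alpha$. The characteristic functions of the implemented gains thus have no zero there. Apply Proposition 3 with the implemented gains as nominal gains and $\nu_j=0$. ∎

**Remark 4.** By Theorems 3 and 4(i), for $\varepsilon<\varepsilon^*(0)$ the supremum of the decay rates that can be guaranteed against errors of size $\varepsilon$ is the root of $\varepsilon^*(\alpha)=\varepsilon$. It is asymptotic to $(1+\tau)^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$. Logarithmic lower bounds of this kind for perturbed finite-time stable systems appear in [25].

### 3.6 Exact tolerance of the finite-time gains

We now return to the gains of [1]. For $\bar f>0$ put $\phi=\sqrt{\bar f}$ and

$$\Sigma_1=\tau+\frac{\sinh\phi}{\phi}+\bar c\,\frac{\cosh\phi-1}{\phi^2},\qquad \Sigma_2=\cosh\phi+\frac{\sinh\phi}{\phi},\qquad \varepsilon_{\rm ft}=\frac1{\max\{\Sigma_1,\Sigma_2\}}.$$

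**Theorem 5.** *Let the nominal gains be the finite-time gains.*

*(i) If $\varepsilon<\varepsilon_{\rm ft}$, the closed loop is exponentially stable for every plant satisfying Assumption 1 and all errors with $|\tilde k_j(r,t)|\le\varepsilon$.*

*(ii) If $\varepsilon>\varepsilon_{\rm ft}$, there is such a plant, with $f,c\in C^1$ and $c(1)=0$, for which the constant errors $\tilde k_j\equiv\varepsilon$ produce an exponentially growing solution.*

**Proof.** Here $D_j\equiv1$. For $f\equiv-\bar f$, $c\equiv-\bar c$ and $\lambda=0$, the solutions of (9) are

$$\bar N_1(r)=\cosh\big(\phi(1-r)_+\big)+\frac{\bar c}{\phi}\sinh\big(\phi(1-r)_+\big),\qquad \bar N_2(r)=\cosh\big(\phi\min\{1,T_2-r\}\big).$$

They satisfy $\int_0^{T_j}\beta_j\bar N_j\,dr=\Sigma_j$. For any admissible plant and real $\omega$, the Neumann series of (9) at $\lambda=i\omega$ is dominated term by term by that of $\bar N_j$. Hence $|N_j(r,i\omega)|\le\bar N_j(r)$.

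For (i), take $\alpha=0$ and $a_j=\bar N_j$. Then $\gamma_j(0)\le\Sigma_j^{1/2}$, and we may take $\nu_j=\varepsilon\Sigma_j^{1/2}$. Proposition 3 applies.

For (ii), choose $j$ with $\varepsilon\Sigma_j>1$. Take $f\equiv-\bar f$ and a function $c\in C^1$ with $|c|\le\bar c$ and $c(1)=0$ that is close to $-\bar c$ in $L^1$. By (9), $N_j(\cdot,0)$ is uniformly close to $\bar N_j$. The characteristic function of the implemented gain is

$$1-\varepsilon\int_0^{T_j}\beta_jN_j(r,\lambda)\,dr.$$

It is negative at $\lambda=0$ and tends to $1$ as $\lambda\to+\infty$, so it has a positive zero. Remark 1 gives the growing solution. ∎

For fixed $\bar c$ and $\tau$ we have $\varepsilon_{\rm ft}\sim2e^{-\sqrt{\bar f}}$ as $\bar f\to\infty$. No refinement of the analysis can therefore give the finite-time gains a coefficient-independent tolerance, and the change of gains in Theorem 3 is necessary.

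## 4. Numerical Values of the Thresholds

Table 1 evaluates the formulas for $\alpha=0$, $\tau=2$ and $\bar c=2$. No networks were trained for this paper. The column $\bar f=9$ covers the family of plants simulated in [1].

**Table 1.** Thresholds on the gain error for exponential stability under output feedback.

| Result | Gains | Errors | $\bar f=1$ | $\bar f=9$ | $\bar f=100$ |
|---|---|---|---|---|---|
| [1], bound (1) | finite-time | constant, sup norm | $<10^{-13}$ | $<\exp(-e^{72927})$ | $<\exp(-e^{10^{45}})$ |
| Theorem 5 | finite-time | time-varying, sup norm | $0.235$ | $0.0746$ | $8.25\cdot10^{-5}$ |
| Theorem 3 | $k_j^0$ | time-varying, root mean square | $1/3$ | $1/3$ | $1/3$ |
| Theorem 4(iii) | large $M$ | constant, sup norm | $\pi/6$ | $\pi/6$ | $\pi/6$ |

The errors reported in [1] are of order $10^{-3}$ for the control kernels and $10^{-2}$ for the observer gains. They are averages over data, so they do not certify an individual plant. Their size is nevertheless below all three new thresholds for $\bar f=9$, and far above (1).

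The arguments for $j=1$ do not involve $h$ and remain valid for $\tau=0$. For the delay-free state-feedback problem of [24], the exact worst-case threshold of the backstepping gain is therefore $1/\Sigma_1$ with $\tau=0$. For $\bar f=9$ and $\bar c=2$ this is $0.187$, whereas (2) gives $6.5\cdot10^{-7}$. With the gain of Theorem 1 the threshold is $1$ for all coefficients.

## 5. Conclusion

We have determined how accurate the learned gains of an output-feedback law for a hyperbolic PIDE with recycle and sensor delays must be. The finite-time backstepping gains have an explicit worst-case tolerance of order $e^{-\sqrt{\bar f}}$. Gains obtained by spectral factorization have the tolerance $1/\max\{1+\tau,2\}$ for all bounded coefficients, and no gains do better against time-varying errors. Against constant errors the optimum is $\pi/2$ times larger. Two questions are left open: the tolerance to errors in the model used by the observer, and the smallest network that reaches these thresholds.

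## Appendix A. Verification of the Transformations

**Proof of (9) and Lemma 1.** We drop the index $j$. For $Y\in L^2_{\rm loc}[-T,\infty)$ put

$$X(r,t)=Y(t-r)+\int_r^TB(r,\rho)Y(t-\rho)\,d\rho,$$

so that $X(T,t)=Y(t-T)$. We claim that

$$X(r,t)=X(T,t+T-r)-\int_r^T\Big[\int_\sigma^Tf(\sigma,q)X(q,t+\sigma-r)\,dq+c(\sigma)X(T,t+\sigma-r)\Big]d\sigma.\tag{23}$$

The first term on the right is $Y(t-r)$. Substituting the definition of $X$ into the integral produces three terms.

- In $c(\sigma)Y(t+\sigma-r-T)$, put $\rho=T+r-\sigma$.
- In $f(\sigma,q)Y(t+\sigma-r-q)$, put $\rho=q+r-\sigma$.
- In $f(\sigma,q)B(q,\rho')Y(t+\sigma-r-\rho')$, put $\rho=\rho'+r-\sigma$.

In each case $\rho\in[r,T]$. By Fubini's theorem, the total coefficient of $Y(t-\rho)$ is the right side of (8). This proves (23), and the choice $Y(t)=e^{\lambda t}$ gives (9).

For $j=1$, (23) is the PIDE in (3) integrated along characteristics. The boundary value of $X$ is

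$$X(0,t)=Y(t)+\int_0^TB(0,\rho)Y(t-\rho)\,d\rho.$$

An initial state determines $Y$ on $(-T,0)$ through $(I+\mathcal B)^{-1}$. An input $U$ then determines $Y$ on $(0,\infty)$ through the Volterra equation $X(0,t)=U(t)$. By uniqueness for (3), every solution has the form (12). Finally,

$$\int_0^TkX\,dr=\int_0^T\big((I+\mathcal B^*)k\big)(\rho)\,Y(t-\rho)\,d\rho,$$

so the boundary condition is equivalent to (13). ∎

**Proof of Lemma 2.** By (9), $N_2(\cdot,\lambda)$ is Lipschitz and

$$\partial_rN_2+\lambda N_2=\int_r^{T_2}f_2(r,q)N_2(q,\lambda)\,dq.$$

Testing (14) against $N_2$ therefore gives

$$\frac d{dt}\int_0^{T_2}N_2\bar E\,dr=\lambda\int_0^{T_2}N_2\bar E\,dr-N_2(0,\lambda)e+\int_0^{T_2}N_2(\beta_2k_2e+G)\,dr.$$

For every $g\in L^2$ we have $\int N_2g\,dr=\int e^{-\lambda\rho}\big((I+\mathcal B_2^*)g\big)(\rho)\,d\rho$. Together with (11), this yields

$$\Big(\frac d{dt}-\lambda\Big)\int_0^{T_2}e^{-\lambda\rho}V\,d\rho=-\big(1+\mathcal Lp_2(\lambda)\big)e(t)+\int_0^{T_2}e^{-\lambda\rho}H\,d\rho.$$

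Take $\lambda$ imaginary and invert the Fourier transform in $\rho$. The extension of $V$ by zero satisfies

$$V_t-V_\rho=-e\,\delta_0-p_2e+H$$

in the sense of distributions on $\mathbb R\times(0,\infty)$. This is the weak form of (16), including both boundary values. The converse follows because $I+\mathcal B_2^*$ is invertible and both systems have unique solutions. ∎
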